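\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}

\title{Bounding Biorthogonal Haar $p$-Values under Poisson Noise by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson counts can be denoised by testing their wavelet coefficients one at a time. Zhang, Fadili, Starck and Digel showed that Haar thresholds may be reused with the smoother biorthogonal Haar (Bi-Haar) transform: the Bi-Haar $p$-value $p_{BH}$ and the Haar $p$-value $p_H$ satisfy $p_{BH}\le p_H+A(1-2p_H)$, where $A$ is of order nine in the intensity. Their proof rearranges and bounds a double series of Bessel functions. In this paper, we observe that the inequality factors as $1-2p_{BH}\ge(1-2p_H)(1-2A)$. In this form, it follows from the triangle inequality for two independent variables. Two elementary bounds on $A$ then give its asymptotics with an explicit error. The same argument applies to every band in every dimension.
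\end{abstract}

\section{Introduction}
\label{sec:intro}
Photon-counting instruments record independent counts $v_i\sim\cP(\lambda_i)$ on a $q$-dimensional ($q$D) grid $i\in\bZ^q$, where $\cP$ denotes the Poisson law. To estimate the intensities $\lambda_i$, one may apply a hypothesis test (HT) to each wavelet coefficient and keep only the significant ones. Controlling the false positive rate (FPR) then requires a bound on the tails of a coefficient that contains only noise.

For the Haar wavelet, these tails are known in closed form \cite{Skellam}, and Haar HTs have long been used in astronomy \cite{Kolaczyk}. The distribution for a general wavelet was derived in \cite{Bijaoui}, and \cite{Soumagnac} gives fast numerical methods for arbitrary linear filters. For the biorthogonal Haar (Bi-Haar) wavelet, Zhang, Fadili, Starck and Digel \cite{Zhang} avoid such computations by comparing its $p$-values with those of Haar. This comparison, Proposition~1 of \cite{Zhang}, is their main theorem, and their proof is the only one known to us. It expands the Bi-Haar tail as a double series, splits the outer sum, pairs the terms of opposite index in one part, and bounds the other part by a Bessel tail, which is then evaluated by a summation identity.

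In this paper, we work with the event that a coefficient is accepted as noise. This event contains the intersection of two independent events, and multiplying their probabilities gives exactly the bound of \cite{Zhang}. The distribution of the Bi-Haar coefficient is never written down, so there is no series to rearrange or estimate. The decomposition of the coefficient and the two cut-off values are taken from \cite{Zhang}. The inequality $\Pr(|U+V|\le a+b)\ge\Pr(|U|\le a)\Pr(|V|\le b)$ for independent $U,V$ is folklore, as is the Poisson tail bound used below. Our contribution is to notice that the theorem reduces to these two facts.

Section~\ref{subsec:pvalue} fixes the notation, and Section~\ref{subsec:bihaar} states the theorem and its multidimensional form. Thresholds are discussed in Section~\ref{subsec:thresh}, and Section~\ref{sec:conc} concludes. The whole proof of the theorem is Appendix~\ref{app:main}. The other two appendices cover the secondary results of \cite{Zhang}.

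\section{Hypothesis testing with Haar and Bi-Haar wavelets}
\label{sec:hyp}
All probabilities are taken under the null hypothesis $H_0$ that the intensity equals a constant $\lambda>0$ on the support of the wavelet.

\subsection{Coefficients and $p$-values under $H_0$}
\label{subsec:pvalue}
The Bi-Haar analysis filters, normalized as in \cite{Zhang}, are
\[
h=2^{-c}[1,1],\qquad
g=2^{-c}r\left[\tfrac18,\tfrac18,-1,1,-\tfrac18,-\tfrac18\right],
\]
where $c$ is a fixed constant and $r=(1+2^{-5})^{-1/2}<1$. The Haar transform uses the same $h$ with $g=2^{-c}[-1,1]$.

Consider a 1D signal at scale $j\ge1$, and put $\lambda_j=2^j\lambda$. A Bi-Haar coefficient involves three adjacent blocks of $2^j$ bins. Let $X_1,X_2\sim\cP(\lambda_j)$ be the counts in the outer blocks, and $X_3,X_4\sim\cP(\lambda_j/2)$ the counts in the two halves of the central block. The Haar and Bi-Haar coefficients are $2^{-cj}D$ and $2^{-cj}r(D+R)$, where
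\[
D=X_3-X_4,\qquad R=\tfrac18(X_1-X_2).
\]
The variables $D$ and $R$ are independent and symmetric about zero, and $D$ is an integer. At the threshold $2^{-cj}k_0$, with $k_0\in\{1,2,\dots\}$, the two $p$-values are
\[
p_H=\Pr(D\ge k_0),\qquad p_{BH}=\Pr\bigl(r(D+R)\ge k_0\bigr).
\]

The constant in the theorem is expressed through the modified Bessel functions $I_n$. To identify it, we recall Skellam's formula \cite{Skellam}: for independent $X,X'\sim\cP(\mu)$ and $n\in\bZ$,
\begin{equation}
\label{eq:skellam}
\Pr(X-X'=n)=e^{-2\mu}\sum_{i\ge0}\frac{\mu^{2i+|n|}}{i!\,(i+|n|)!}=e^{-2\mu}I_{|n|}(2\mu).
\end{equation}
The second equality is the definition of $I_{|n|}$.

\subsection{Bi-Haar $p$-value bounds}
\label{subsec:bihaar}
The next proposition (proof in Appendix~\ref{app:main}) is the theorem of \cite{Zhang}, supplemented by the non-asymptotic estimate (\ref{eq:sandwich}).

\begin{prop}
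\label{prop:main}
For 1D signals, and for all $\lambda>0$ and all integers $j,k_0\ge1$,
\begin{equation}
\label{eq:main}
p_{BH}\le p_H+A(\lambda_j)(1-2p_H),
\end{equation}
where
\[
A(\lambda_j)=\frac12\left[1-e^{-2\lambda_j}\left(I_0(2\lambda_j)+2\sum_{m=1}^8I_m(2\lambda_j)\right)\right].
\]
Moreover,
\begin{equation}
\label{eq:sandwich}
e^{-2\lambda_j}\frac{\lambda_j^9}{9!}\le A(\lambda_j)\le\frac{\lambda_j^9}{9!}.
\end{equation}
In particular, $A(\lambda_j)=\frac{2^{9j-7}}{2835}\lambda^9+O(\lambda^{10})$ as $\lambda\to0+$ with $j$ fixed.
\end{prop}

For $q$D data, put $\lambda_j=2^{jq}\lambda$. Consider a band of the separable transform that is high-pass along $s$ of the axes, $1\le s\le q$. Its weights are products of 1D weights, so a Bi-Haar coefficient involves $3^s$ cubes of $2^{jq}$ bins, and the central cube carries the Haar weights $\pm1$. The two coefficients are therefore $2^{-cjq}D$ and $2^{-cjq}r^s(D+R)$, where $D$ is the weighted sum over the central cube and $R$ is the weighted sum over the others. We set
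\[
p_H=\Pr(D\ge k_0),\quad p_{BH}=\Pr\bigl(r^s(D+R)\ge k_0\bigr),\quad A_s(\lambda_j)=\Pr(R>1).
\]

\begin{prop}
\label{prop:multi}
In every such band, $p_{BH}\le p_H+A_s(\lambda_j)(1-2p_H)$. As $\lambda_j\to0+$ with $s$ fixed,
\[
A_s(\lambda_j)=\frac{s^8(s+9w)}{9!}\,\lambda_j^9+O(\lambda_j^{10}),\qquad w=\frac{3^s-1}{2}-s.
\]
\end{prop}

The proof is in Appendix~\ref{app:multi}, where we also check that the cases $s=1,2$ are the 2D bounds stated in \cite{Zhang}.

\subsection{Thresholds and FPR}
\label{subsec:thresh}
Suppose that the 1D Haar test at threshold $2^{-cj}k_0$ has FPR $2p_H\le\alpha$. By Proposition~\ref{prop:main}, the Bi-Haar test at the same threshold has FPR
\[
2p_{BH}\le\alpha+2\lambda_j^9/9!.
\]
The excess over $\alpha$ is thus below $6\times10^{-6}$ whenever $\lambda_j\le1$.

To choose the threshold, \cite{Zhang} uses Fisher's approximation to the chi-square law. With $z>0$ the upper $\alpha/2$ quantile of the standard normal law, this leads to the equation
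\begin{equation}
\label{eq:G}
\sqrt{\frac{(2m+\lambda_j)^2}{m+\lambda_j}-1}-\sqrt{\frac{\lambda_j(2m+\lambda_j)}{m+\lambda_j}}=z
\end{equation}
for the unnormalized threshold $m$. The quartic solved in \cite{Zhang} is the expansion of
\begin{equation}
\label{eq:quartic}
Q(m)^2=4z^2\lambda_j(2m+\lambda_j)(m+\lambda_j),
\end{equation}
where $Q(m)=2m(2m+\lambda_j)-(z^2+1)(m+\lambda_j)$. Proposition~2 of \cite{Zhang}, restated below, selects the right root. It is not needed for the bounds above, and we give a short proof in Appendix~\ref{app:fab} for completeness.

\begin{prop}
\label{prop:fab}
For $z>0$ and $\lambda_j\ge0$, equation (\ref{eq:G}) has exactly one positive solution. It is the only real root of (\ref{eq:quartic}) that satisfies
\begin{equation}
\label{eq:feas}
m\ge\frac18\left[z^2-2\lambda_j+1+\sqrt{(z^2+1)^2+12\lambda_j(z^2+1)+4\lambda_j^2}\,\right].
\end{equation}
\end{prop}

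\section{Conclusion}
\label{sec:conc}
A coefficient accepted as noise by the Haar test is also accepted by the Bi-Haar test, unless the counts in the two neighboring blocks differ by at least nine. Since these counts are independent of the Haar coefficient, this observation yields the theorem of \cite{Zhang} with its exact constant. The numerical values in \cite{Zhang} suggest the stronger inequality $p_{BH}<p_H$, which is proved neither there nor here.

\appendix
\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}
\begin{proof}
By (\ref{eq:skellam}), the definition of $A$ reads $1-2A(\lambda_j)=\Pr(|R|\le1)$.

If $|D|\le k_0-1$ and $|R|\le1$, then $r|D+R|\le rk_0<k_0$. By symmetry and independence,
\begin{align*}
1-2p_{BH}&=\Pr\bigl(r|D+R|<k_0\bigr)\\
&\ge\Pr(|D|\le k_0-1)\,\Pr(|R|\le1)=(1-2p_H)\bigl(1-2A(\lambda_j)\bigr),
\end{align*}
which is (\ref{eq:main}).

Symmetry also gives $A(\lambda_j)=\Pr(X_1-X_2\ge9)$, so
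\[
e^{-2\lambda_j}\frac{\lambda_j^9}{9!}=\Pr(X_1=9,\,X_2=0)\le A(\lambda_j)\le\Pr(X_1\ge9)\le\bE\binom{X_1}{9}=\frac{\lambda_j^9}{9!}.
\]
This is (\ref{eq:sandwich}). The expansion follows because $\lambda_j=2^j\lambda$ and $9!=2^7\cdot2835$.
\end{proof}

\section{Proof of Proposition~\ref{prop:multi}}
\label{app:multi}
\begin{proof}
The integer $D$ and the variable $R$ involve disjoint bins, so they are independent. Reversing one high-pass axis changes the sign of every weight, so both are symmetric. The inequality now follows as in Appendix~\ref{app:main}, with $r^s<1$ in place of $r$.

In $R$, the $2s$ cubes sharing a face with the central cube have weights $\pm1/8$. The remaining $2w$ cubes have nonzero weights of modulus at most $1/64$. In each of these two groups, half of the weights are positive. Let $Y\sim\cP(s\lambda_j)$ be the total count in the bins of weight $1/8$, and $W\sim\cP(w\lambda_j)$ the total count in the bins of smaller positive weight. Let $N\sim\cP((3^s-1)\lambda_j)$ be the total count outside the central cube.

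We have $\Pr(N\ge10)\le\bE\binom{N}{10}=O(\lambda_j^{10})$. If $N\le9$ and $Y\le7$, then $R\le\frac78+\frac2{64}<1$. Hence the event $\{R>1,\,N\le9\}$ occurs exactly when $N=9$ and $(Y,W)$ is $(9,0)$ or $(8,1)$. Its probability is
\[
e^{-(3^s-1)\lambda_j}\left(\frac{s^9}{9!}+\frac{s^8w}{8!}\right)\lambda_j^9,
\]
which gives the expansion.
\end{proof}

In 2D, the horizontal and vertical bands have $s=1$ and $A_1=A$. The diagonal band has $s=2$ and $64R=8E_1+E_2$, where $E_1,E_2$ are independent with the law (\ref{eq:skellam}) for $\mu=2\lambda_j$. Thus
\[
A_2(\lambda_j)=\frac12\left[1-\sum_{n=-64}^{64}\sum_{k\in\bZ}e^{-8\lambda_j}I_{|k|}(4\lambda_j)I_{|n-8k|}(4\lambda_j)\right],
\]
which is the function $B(\lambda_j)$ of \cite{Zhang}. Its leading coefficient is $2^8\cdot20/9!=8/567$, the value given there for truncations of this series.

\section{Proof of Proposition~\ref{prop:fab}}
\label{app:fab}
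\begin{proof}
For $m>0$, put $u=(2m+\lambda_j)/(m+\lambda_j)$. Equation (\ref{eq:G}) is equivalent to $(2m+\lambda_j)u-1=(z+\sqrt{\lambda_ju})^2$, that is, to
\begin{equation}
\label{eq:mono}
2m=\frac{z^2+1}{u}+2z\sqrt{\frac{\lambda_j}{u}}.
\end{equation}
Since $u$ is nondecreasing in $m$ and lies in $[1,2]$, the right side is positive, bounded, continuous and nonincreasing. So (\ref{eq:mono}) has exactly one positive solution.

Multiplying by $u(m+\lambda_j)$ turns (\ref{eq:mono}) into
\[
Q(m)=2z\sqrt{\lambda_j(2m+\lambda_j)(m+\lambda_j)},
\]
which is (\ref{eq:quartic}) together with $Q(m)\ge0$. The quadratic $Q$ has one nonpositive root, and its positive root is the right side of (\ref{eq:feas}). Hence (\ref{eq:feas}) holds exactly when $m>0$ and $Q(m)\ge0$.
\end{proof}

\end{document}
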